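# Over-parametrized Kronecker Vector-AutoRegressive models: spurious minima can persist up to nearly half the full rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares identification of a first-order Vector Auto-Regressive (VAR) model on an $N\times N$ grid. The true coefficient matrix is a single Kronecker product, the noise has identity covariance, and the fitted model is a sum of $r$ Kronecker products. We determine, to leading order, how large $r$ must be for the infinite-data cost to have no spurious local minimum for any stable model. Every $r\ge \frac12N(N+1)$ suffices. For $N>16$ and every $1\le r\le\frac12(N-4\sqrt N)^2$, we construct a stable model with a spurious minimum. On all sufficiently long data records, Alternating Least Squares (ALS) then fails from an open set of initial guesses. The worst-case threshold is therefore $(\frac12+o(1))N^2$, at which the factor matrices hold asymptotically as many entries as an unstructured model. The examples are ill-conditioned and non-normal. When both true factors are normal, two terms suffice.

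## I. Introduction

A first-order VAR model for an $N\times N$ sensor array has $N^4$ coefficients. The QUARKS models of Sinquin and Verhaegen [1] reduce this number to $2rN^2$ by writing the coefficient matrix as a sum of $r$ Kronecker products. The price is a non-convex estimation problem, which they solve with ALS. They state a global convergence theorem for a normalized iteration with $r=1$. They also report that the plain iteration reached a global minimum in all their experiments on randomly generated models, including experiments with $r=2$.

The number of fitted terms is chosen by the user, and in many low-rank problems a few superfluous terms remove all spurious local minima. One may therefore hope to obtain a guarantee for all stable models by taking $r$ larger than the true Kronecker rank, while keeping most of the compression. We show that this is impossible, even for a correctly specified one-term model with white noise and unlimited data.

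Later analyses of this model rely on a good starting point. In [2], [3], the proposed initial guess is the projection of the unstructured estimate. The work [4] proves convergence to a stationary point, and derives error bounds after a consistent first stage. These results do not describe how the local minima depend on $r$.

That dependence is well understood in matrix sensing. For positive semidefinite factorizations and a rank-one target, a restricted condition number below $1+2\sqrt r$ excludes spurious minima, and this is sharp [5]. Extensions with matching counterexamples are given in [6]. Spurious minima also survive heavy over-parametrization in tensor ring fitting [7]. The closest analogue of our result concerns the factorized Max-Cut relaxation, where half the full rank is sufficient [8] and, in the worst case, necessary [9].

Our setting differs in two ways. First, the counterexamples of [5], [6] choose the quadratic cost freely, which here would mean about $N^8/2$ coefficients. In an autoregression, the same $2N^2$ numbers determine both the target and the cost, the latter through a Lyapunov equation. Second, stability places no bound on the condition number, so conditions of the type in [5] give no guarantee below the full Kronecker rank $N^2$.

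Let $r^\star(N)$ be the smallest $r$ for which the infinite-data cost has no spurious local minimum for any stable one-term model. The main contribution of this paper is the estimate

$$
\tfrac12\bigl(N-4\sqrt N\bigr)^2<r^\star(N)\le\tfrac12N(N+1),\qquad N>16. \tag{1}
$$

Hence $2r^\star(N)N^2=(1+o(1))N^4$: in the storage count of [1], a guarantee for all stable models uses up the entire compression. The upper bound comes from the invariance of the prediction error under rotations of the outputs. The lower bound encodes a sequence of matrices of ranks $m,m-1,\dots,1$ in a model whose factors have size $m+O(\sqrt m)$.

The construction borrows three ideas. Perturbing a problem with several exact solutions to create spurious minima is used in [10]. The link between block-Hankel rank and matrix powers comes from realization theory [11]. The generation of $m$ powers from $O(\sqrt m)$ of them is that of [12].

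Section II recalls two tools, and Section III formulates the problem. Sections IV and V prove the upper and lower bounds. Section VI treats normal factors and the normalized iteration of [1].

*Notations.* All matrices are real. The $j$-th unit vector is $e_j$ and the vector of ones is $\mathbf 1$. The column space and pseudo-inverse of $X$ are $\operatorname{col}X$ and $X^+$. The operator $\operatorname{vec}$ stacks columns, and $\operatorname{BDiag}$ forms a block-diagonal matrix. The closure and boundary of a set $\mathcal O$ are $\overline{\mathcal O}$ and $\partial\mathcal O$.

## II. Preliminaries

**Definition 1** ([13]). For factor matrices $X,Y\in\mathbb R^{m\times n}$, the reshuffling operator is the linear bijection determined by

$$\mathcal R(X\otimes Y)=\operatorname{vec}(X)\operatorname{vec}(Y)^T .$$

The set of matrices $\sum_{j=1}^rX_j\otimes Y_j$ is denoted by $\mathcal K_r$, the factor sizes being clear from the context.

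We have $\Psi\in\mathcal K_r$ if and only if $\operatorname{rank}\mathcal R(\Psi)\le r$, so $\mathcal K_r$ is closed. The matrix $\mathcal R(\Psi)$ is an $n\times n$ array of $m\times m$ blocks. Its block $(\alpha,\beta)$ holds the entries of the column $\Psi(e_\alpha\otimes e_\beta)$.

**Lemma 1** (Wedderburn and Egerváry, see [14]). *The equality $\operatorname{rank}(L-ab^T)=\operatorname{rank}L-1$ holds if and only if there are vectors $x,y$ with*

$$Lx=a,\qquad L^Ty=b,\qquad y^TLx=1 .$$

Under the first two equations, $y^TLx=b^Tx=y^Ta$. This number therefore does not depend on which solutions $x,y$ are chosen.

## III. Problem formulation

### A. The data-generating model

Let $s(k)\in\mathbb R^{N^2}$ collect the sensor readings at time $k$, and let

$$s(k)=\Phi\,s(k-1)+w(k),\qquad \Phi=A\otimes B,\qquad A,B\in\mathbb R^{N\times N}.$$

We assume the following.

- **A1:** the entries of the vectors $w(k)$ are independent and identically distributed, with zero mean and unit variance.
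- **A2:** the spectral radius of $\Phi$ is less than one, and $s(k)$ is stationary.

The covariance of $s(k)$ is $\Sigma=\sum_{k\ge0}\Phi^k(\Phi^k)^T\succeq I$, so the data are persistently exciting.

### B. The identification problem

A predictor $\Psi s(k-1)$ has mean squared error $N^2+J(\Psi)$, where

$$J(\Psi)=\operatorname{tr}\bigl[(\Psi-\Phi)\Sigma(\Psi-\Phi)^T\bigr]=\sum_{k\ge0}\bigl\|(\Psi-\Phi)\Phi^k\bigr\|_F^2. \tag{2}$$

Given $N_t$ samples, the unregularized cost of [1] is, up to scaling and an additive constant,

$$\widehat J(\Psi)=\frac1{N_t-1}\sum_{k=2}^{N_t}\Bigl(\|s(k)-\Psi s(k-1)\|_2^2-\|w(k)\|_2^2\Bigr).$$

By the ergodic theorem, the averages of $s(k-1)s(k-1)^T$ and $w(k)s(k-1)^T$ tend to $\Sigma$ and $0$. Since $\Sigma\succeq I$, almost surely

$$\sup_\Psi\frac{|\widehat J(\Psi)-J(\Psi)|}{1+J(\Psi)}\longrightarrow0\qquad\text{as }N_t\to\infty. \tag{3}$$

Both costs are minimized over $\Psi=\sum_{j=1}^rX_j\otimes Y_j$ with unstructured $N\times N$ factors. ALS starts from a guess for $(X_j)$ and minimizes exactly over $(Y_j)$ and $(X_j)$ in turn. Except in Section VI-B, no normalization is applied.

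**Definition 2.** A *spurious local minimum with $r$ terms* is a local minimizer of the cost, as a function of $(X_j,Y_j)_{j\le r}$, that is not a global minimizer.

Let $\mathbf X$ and $\mathbf Y$ have columns $\operatorname{vec}X_j$ and $\operatorname{vec}Y_j$, so that $\mathcal R(\Psi)=\mathbf X\mathbf Y^T$. Put $R=\mathcal R((\Psi-\Phi)\Sigma)$. The next lemma is a standard observation on rank-deficient minima; compare [15].

**Lemma 2.** *Let $\Sigma\succ0$. At a spurious local minimum of $J$, we have $\mathbf X^TR=0$ and $R\mathbf Y=0$, and both $\mathbf X$ and $\mathbf Y$ have rank $r$.*

**Proof.** The two equations state that the gradient vanishes. Suppose that $\mathbf Xz=0$ with $z\ne0$. For small $y$, the pair $(\mathbf X,\mathbf Y+yz^T)$ represents the same $\Psi$ and is again a local minimizer. Thus $Ry=0$ for all small $y$. This gives $R=0$ and $\Psi=\Phi$, a contradiction. The argument for $\mathbf Y$ is the same. ∎

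## IV. A sufficient number of terms

**Theorem 1.** *Let $\Phi=A\otimes B$, let $\Sigma$ be any positive definite matrix, and let $J(\Psi)=\operatorname{tr}[(\Psi-\Phi)\Sigma(\Psi-\Phi)^T]$. If $r\ge N(N+1)/2$, then $J$ has no spurious local minimum with $r$ terms.*

**Proof.** Consider a spurious local minimum with $r$ terms. Set $E=\Psi-\Phi\neq0$ and $\mathcal X=\operatorname{span}(X_1,\dots,X_r)$, and define

$$\Xi=\sum_{i=1}^N(I\otimes e_i^T)\,E\Sigma E^T\,(I\otimes e_i).$$

This $N\times N$ matrix is positive semidefinite and non-zero. We claim that for every $\Delta=\gamma I+\Omega$ with $\gamma\in\mathbb R$ and $\Omega^T=-\Omega$,

$$\Delta A\in\mathcal X\quad\Longrightarrow\quad\Delta\Xi=0. \tag{4}$$

Write $\Delta A=\sum_jc_jX_j$, and put $G=(I+t\Delta)^{-1}$ for small $t\ne0$ with $t\gamma\ge0$. Then

$$\sum_{j=1}^r GX_j\otimes(Y_j+tc_jB)=(G\otimes I)(\Psi+t\Delta A\otimes B)=\Phi+(G\otimes I)E .$$

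These factors tend to the original ones as $t\to0$. Their cost is $\operatorname{tr}(G^TG\,\Xi)$, whereas the original cost is $\operatorname{tr}\Xi$. Since

$$G^TG=\bigl((1+t\gamma)^2I+t^2\Omega^T\Omega\bigr)^{-1},$$

the matrix $I-G^TG$ is positive semidefinite, with kernel $\ker\Delta$. Local minimality forces $(I-G^TG)\Xi=0$, which proves (4).

Taking $\Delta=I$ shows that $A\notin\mathcal X$. By symmetry, $B\notin\operatorname{span}(Y_j)$. With Lemma 2, the matrices $Y_1,\dots,Y_r,B$ are therefore independent. If $\Xi v=0$, then

$$0=(v^T\otimes I)E=\sum_jv^TX_j\otimes Y_j-v^TA\otimes B,$$

so $v^TA=0$ and $v^TX_j=0$ for all $j$. Hence $A$ and all $X_j$ belong to

$$\mathcal W=\{X:\operatorname{col}X\subseteq\operatorname{col}\Xi\}.$$

This space has dimension $qN$, where $q=\operatorname{rank}\Xi$.

The matrices $\Delta=\gamma I+\Omega$ with $\operatorname{col}\Omega\subseteq\operatorname{col}\Xi$ form a space of dimension $1+q(q-1)/2$. Each non-zero member satisfies $\Delta\Xi\ne0$ and $\Delta A\in\mathcal W$. By (4), the map $\Delta\mapsto\Delta A$ embeds this space in $\mathcal W/\mathcal X$. Consequently,

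$$r+1\le qN-\tfrac12q(q-1)=N+(N-1)+\dots+(N-q+1)\le\tfrac12N(N+1).\qquad∎$$

**Remark 1.** Because $\Sigma$ is arbitrary, Theorem 1 also covers regression on any exogenous input with positive definite covariance.

## V. Stable models with spurious minima

**Theorem 2.** *Let $N>16$, $1\le r\le\frac12(N-4\sqrt N)^2$ and $\Gamma\ge2$. There exist $A,B\in\mathbb R^{N\times N}$, an open set $\mathcal O\subset\mathbb R^{N^2\times N^2}$ and a matrix $\Psi_1\in\mathcal O\cap\mathcal K_r$ such that:*

1. *the spectral radius of $\Phi=A\otimes B$ is at most $1/\Gamma$;*
2. *the cost (2) satisfies $J\ge\Gamma N^2$ on $\overline{\mathcal O}$;*
3. *$J\ge\Gamma J(\Psi_1)$ on $\partial\mathcal O\cap\mathcal K_r$.*

*In particular, $J$ has a spurious local minimum with $r$ terms.*

The proof occupies Subsections A to D. We first study a rank condition on a linear space of structured matrices. We then impose that structure through the kernel of a reachability Gramian, which yields a regression problem with a barrier. Finally, we embed this regression problem in a VAR model.

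### A. A structured rank condition

The intervals $[m(m+3)/2,\;m(m+7)/2]$ with $m\ge1$ cover all integers from $2$ onward. Let $m$ be the smallest index whose interval contains $r+1$. The bound on $r$ gives

$$m\le\lceil N-4\sqrt N\rceil\le\bigl(\sqrt{N-3}-2\bigr)^2 .$$

Set $u=\lfloor\sqrt m\rfloor+1$ and $n=m+2u+1$. Then

$$n+(n-m+1)=m+4u+3\le(\sqrt m+2)^2+3\le N. \tag{5}$$

Let $\ell_i=i$ for $0\le i<m$, and choose $\ell_m,\ell_{m+1}\in\{0,\dots,m\}$ so that

$$m+\sum_{i=0}^{m+1}(m-\ell_i)=r+1. \tag{6}$$

Define

$$\mathcal P=\{0,1,\dots,u-1\}\cup\{u,2u,\dots,(u-1)u\}.$$

Since $m<u^2$, every integer in $[0,m]$ is a sum of two elements of $\mathcal P$. Every integer in $[2,m]$ is a sum of two non-zero elements.

For a tuple $Z=(Z_0,\dots,Z_{m-1})$ of $m\times m$ matrices, put $Z_l=0$ for $l\ge m$ and

$$\mathcal H(Z)=[Z_{p+q}]_{p,q\in\mathcal P},\qquad \mathcal L(Z)=\operatorname{BDiag}\bigl(Z_{\ell_0},\dots,Z_{\ell_{m+1}},\mathcal H(Z)\bigr).$$

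The matrix $\mathcal L(Z)$ is an $n\times n$ array of blocks. We index its block rows and columns by $0,\dots,m+1$, followed by symbols $\hat p$ with $p\in\mathcal P$. Let $d_l(Z)$ be the absolute value of the leading principal minor of $Z_l$ of order $m-l$, and set

$$d(Z)=\min_{0\le l<m}d_l(Z).$$

Let $U$ be the $m\times m$ upper shift, with $Ue_1=0$ and $Ue_j=e_{j-1}$. Let $\bar Z_l$ have ones at the positions $(i,j)$ with $i+j=m+1-l$, and zeros elsewhere. Then $\bar Z_l=U^l\bar Z_0$ is symmetric of rank $m-l$, and $d(\bar Z)=1$. The factorization $\bar Z_{p+q}=U^p\bar Z_q$ shows that $\mathcal H(\bar Z)$ has rank $m$. By (6), the symmetric matrix $\mathcal L(\bar Z)$ has rank $r+1$.

For $\delta>0$, put $v=(\delta,\delta^2,\dots,\delta^m)^T$. Define $A_0\in\mathbb R^{m\times n}$ by its columns:

$$a_l=\delta e_{m-l}\ \ (0\le l<m-1),\qquad a_{m-1}=e_1,\qquad a_m=a_{m+1}=0,\qquad a_{\hat p}=U^pv .$$

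With $a=\operatorname{vec}A_0$, let

$$\mathcal V_\delta=\bigl\{Z:\operatorname{rank}\bigl(aa^T-\mathcal L(Z)\bigr)\le r\bigr\}.$$

This set contains $Z=0$, where $d=0$. The next lemma provides a second point, which is separated from the first inside any prescribed ball.

**Lemma 3.** *Fix a norm on tuples and a radius $\varrho>0$. For all sufficiently small $\delta>0$:*

1. *there is $\zeta\in(0,2)$ with $\zeta\bar Z\in\mathcal V_\delta$ and $d(\zeta\bar Z)>1/2$;*
2. *no $Z\in\mathcal V_\delta$ satisfies both $\|Z\|\le\varrho$ and $d(Z)=1/2$.*

**Proof.** See the Appendix. ∎

### B. Imposing the structure with a Gramian

Call a pair $(\alpha,\beta)$ of block indices a *cell*. Give the cell $(i,i)$ the label $\ell_i$, and the cell $(\hat p,\hat q)$ the label $p+q$. All other cells are unlabelled. Thus $\mathcal L(Z)$ holds $Z_l$ in each cell with label $l$, and zero in each unlabelled cell.

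Let $t_0,\dots,t_{m+1}$ be distinct odd primes. Define $\Lambda=\operatorname{diag}(\lambda_\alpha)$ and $\Lambda'=\operatorname{diag}(\mu_\beta)$ by

$$\lambda_i=c\,2^{\ell_i}t_i,\qquad\mu_i=1/t_i,\qquad\lambda_{\hat p}=c\,2^p,\qquad\mu_{\hat p}=2^p,$$

where $c>0$ is small enough that all products $\lambda_\alpha\mu_\beta$ are at most $1/\Gamma$. A cell with label $l$ has product $c\,2^l$. By unique factorization, an unlabelled cell shares its product with no other cell.

Define $F_{\rm h}\in\mathbb R^{n\times(n-m)}$ through its rows $f_\alpha$. The last $n-m$ rows form the identity matrix. For $0\le l<m$, put

$$f_l=-\sum_{\substack{(\alpha,\beta)\text{ has label }l\\(\alpha,\beta)\ne(l,l)}}f_\alpha .$$

The sum is non-empty and its terms are distinct unit vectors, so $f_l\ne0$. Let $F_{\rm s}\in\mathbb R^n$ have ones in its first $m$ entries and zeros elsewhere. For $E\in\mathbb R^{m^2\times n^2}$, define a hard and a soft cost by

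$$J_\bullet(E)=\sum_{k\ge0}\bigl\|E\,(\Lambda^kF_\bullet\otimes\Lambda'^k\mathbf 1)\bigr\|_F^2,\qquad\bullet\in\{{\rm h},{\rm s}\}.$$

**Lemma 4.** *We have $J_{\rm h}(E)=0$ if and only if $\mathcal R(E)=\mathcal L(Z)$ for some $Z$. The quadratic form $J_{\rm h}+J_{\rm s}$ is positive definite.*

**Proof.** A row $(x_{\alpha\beta})$ of $E$ contributes zero to $J_{\rm h}$ exactly when

$$\sum_{\alpha,\beta}x_{\alpha\beta}(\lambda_\alpha\mu_\beta)^kf_\alpha=0\qquad\text{for all }k\ge0 .$$

Distinct geometric sequences are independent. The condition therefore says that $\sum x_{\alpha\beta}f_\alpha=0$ over each class of cells with equal product. There are three kinds of classes.

- For an unlabelled cell, the equation gives $x_{\alpha\beta}=0$.
- For a label $l\ge m$, the vectors $f_\alpha$ are distinct unit vectors, so all coefficients vanish.
- For a label $l<m$, the definition of $f_l$ makes the equation equivalent to $x_{\alpha\beta}=x_{ll}$ throughout the class.

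Imposing these conditions on every row of $E$ gives exactly the structure $\mathcal L(Z)$. If also $J_{\rm s}(E)=0$, the same separation into classes gives $x_{ll}=0$ for all $l<m$. Hence $E=0$. ∎

### C. A regression problem with a barrier

By Lemma 4, the formula $\|Z\|^2=J_{\rm s}(\mathcal R^{-1}\mathcal L(Z))$ defines a norm. This norm does not depend on $\delta$. Take $\varrho=2\sqrt\Gamma\,\|\bar Z\|$, and fix $\delta$ and $\zeta$ as in Lemma 3.

Let $\Phi_0=A_0\otimes A_0$, so that $\mathcal R(\Phi_0)=aa^T$. For $\Theta\in\mathbb R^{m^2\times n^2}$ and $\varepsilon>0$, set

$$J_\varepsilon(\Theta)=(J_{\rm h}+\varepsilon^2J_{\rm s})(\Phi_0-\Theta).$$

Let $\phi(\Theta)$ be the value of $d$ on the first $m$ diagonal blocks of $\mathcal R(\Phi_0-\Theta)$. The function $\phi$ is continuous, and $\phi(\Phi_0)=0$.

By Lemmas 3 and 4, the matrix $\bar\Theta=\Phi_0-\mathcal R^{-1}\mathcal L(\zeta\bar Z)$ belongs to $\mathcal K_r$ and satisfies

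$$\phi(\bar\Theta)>\tfrac12,\qquad J_\varepsilon(\bar\Theta)=\varepsilon^2\zeta^2\|\bar Z\|^2<\varepsilon^2\varrho^2/\Gamma. \tag{7}$$

**Lemma 5.** *For all sufficiently small $\varepsilon>0$, every $\Theta\in\mathcal K_r$ with $\phi(\Theta)=1/2$ satisfies $J_\varepsilon(\Theta)\ge\varepsilon^2\varrho^2$.*

**Proof.** Otherwise there are $\varepsilon_i\to0$ and $\Theta_i\in\mathcal K_r$ with $\phi(\Theta_i)=1/2$ and

$$J_{\rm h}(\Phi_0-\Theta_i)\le\varepsilon_i^2\varrho^2,\qquad J_{\rm s}(\Phi_0-\Theta_i)\le\varrho^2 .$$

The sequence is bounded by Lemma 4. A limit point $\Theta$ lies in $\mathcal K_r$ and has $J_{\rm h}(\Phi_0-\Theta)=0$. Thus $\mathcal R(\Theta)=aa^T-\mathcal L(Z)$ for some $Z\in\mathcal V_\delta$ with $\|Z\|\le\varrho$ and $d(Z)=1/2$. This contradicts Lemma 3. ∎

Fix such an $\varepsilon$. The closed set $\{\phi\ge1/2\}$ does not contain $\Phi_0$, and $J_\varepsilon$ is a positive definite form in $\Phi_0-\Theta$. There is therefore $c_0>0$ with

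$$J_\varepsilon\ge c_0\quad\text{on }\{\phi\ge1/2\}. \tag{8}$$

### D. Embedding in a VAR model

By (5), we can pad with zero columns to form two matrices of size $n\times(N-n)$:

$$F=[\,F_{\rm h}\ \ \varepsilon F_{\rm s}\ \ 0\,],\qquad F'=[\,\mathbf 1\ \ 0\,].$$

For $\eta,\tau>0$, define

$$D=\begin{bmatrix}A_0\Lambda^{-1}\\ \eta\,[\,0\ \ I_{n-m}\,]\end{bmatrix},\qquad V=\begin{bmatrix}D\\0\end{bmatrix}\in\mathbb R^{N\times n},\qquad A=\begin{bmatrix}D\Lambda D^{-1}&\tau DF\\0&0\end{bmatrix}.$$

The matrix $D$ is invertible because the first $m$ columns of $A_0$ are independent. Define $D',V',B$ by the same formulas, with $\Lambda',F'$ in place of $\Lambda,F$.

**Proof of Theorem 2.** The non-zero eigenvalues of $\Phi$ are the products $\lambda_\alpha\mu_\beta$. This proves statement 1.

*Lower bound on the cost.* Let $Q=[\,I_m\ \ 0\,]\in\mathbb R^{m\times N}$ and

$$\pi(\Psi)=(Q\otimes Q)\,\Psi\,(V\otimes V'),\qquad\mathcal O=\{\Psi:\phi(\pi(\Psi))>1/2\}.$$

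The map $\pi$ sends $\mathcal K_r$ into $\mathcal K_r$. From $AV=V\Lambda$ and $QV\Lambda=A_0$, and the same identities for $B$, we get $\pi(\Phi)=\Phi_0$. Moreover, for $k\ge0$,

$$A^{k+1}=V\Lambda^k[\,\Lambda D^{-1}\ \ \tau F\,],\qquad B^{k+1}=V'\Lambda'^k[\,\Lambda'D'^{-1}\ \ \tau F'\,]. \tag{9}$$

Drop the first term of the series (2). In the other terms, keep only the rows selected by $Q\otimes Q$ and the columns that carry the factor $\tau^2$. This gives

$$J(\Psi)\ge\tau^4J_\varepsilon(\pi(\Psi)).$$

By (8) and Lemma 5,

$$J\ge\tau^4c_0\ \text{ on }\overline{\mathcal O},\qquad J\ge\tau^4\varepsilon^2\varrho^2\ \text{ on }\partial\mathcal O\cap\mathcal K_r. \tag{10}$$

*A point below the barrier.* Write $\bar\Theta=\sum_{j=1}^r\bar X_j\otimes\bar Y_j$ and put

$$X_1=[\,Q^T\bar X_1D^{-1}\ \ \tau VF\,],\qquad X_j=[\,Q^T\bar X_jD^{-1}\ \ 0\,]\quad(j\ge2).$$

Define $Y_j$ in the same way from $\bar Y_j,D',V',F'$, and let $\Psi_1=\sum_jX_j\otimes Y_j$. Then $\pi(\Psi_1)=\bar\Theta$, so $\Psi_1\in\mathcal O\cap\mathcal K_r$.

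The terms of order $\tau^2$ in $\Psi_1-\Phi$ cancel. For fixed $\eta$, we thus have $\|\Psi_1-\Phi\|_F^2=O(\tau^2)$ as $\tau\to\infty$. The matrix

$$E_\eta=(\Psi_1-\Phi)(V\otimes V')=(Q^T\otimes Q^T)\bar\Theta-V\Lambda\otimes V'\Lambda'$$

does not depend on $\tau$. Equations (2) and (9) yield

$$J(\Psi_1)=\tau^4c_\eta+O(\tau^2),\qquad c_\eta=\sum_{k\ge0}\bigl\|E_\eta(\Lambda^kF\otimes\Lambda'^kF')\bigr\|_F^2 .$$

As $\eta\to0$, both $V\Lambda$ and $V'\Lambda'$ tend to $Q^TA_0$, so $c_\eta\to J_\varepsilon(\bar\Theta)$. By (7), we can fix $\eta$ with $c_\eta<\varepsilon^2\varrho^2/\Gamma$. We then take $\tau$ large enough that

$$J(\Psi_1)\le\tau^4\varepsilon^2\varrho^2/\Gamma\qquad\text{and}\qquad\tau^4c_0\ge\Gamma N^2 .$$

Statements 2 and 3 now follow from (10).

*The local minimum.* The coercive function $J$ attains its minimum on the closed set $\overline{\mathcal O}\cap\mathcal K_r$. By statement 3, a minimizer lies in $\mathcal O$. Each of its factorizations is therefore a local minimizer. It is spurious because its cost is at least $\Gamma N^2$, whereas $J(\Phi)=0$. ∎

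### E. Consequence for ALS

**Corollary 1.** *Take the model and the number of terms $r$ from Theorem 2, and assume* **A1** *and* **A2**. *There is a non-empty open set $\mathcal I$ of initial guesses such that, almost surely, for all sufficiently large $N_t$:*

1. *$\widehat J$ has a spurious local minimum with $r$ terms;*
2. *every iterate of ALS on $\widehat J$ started in $\mathcal I$ has a mean squared prediction error at least $1+\Gamma$ times the optimal one.*

**Proof.** Keep the factors $Y_j$ of $\Psi_1$. Let $\mathcal I$ consist of the tuples $(X_j)$ for which $\sum_jX_j\otimes Y_j$ lies in $\mathcal O$ and has $J<1.5\,J(\Psi_1)$.

By (3), eventually $0.9J\le\widehat J\le1.1J$ on $\overline{\mathcal O}$. The starting points then have $\widehat J<1.65\,J(\Psi_1)$, while $\widehat J\ge1.8\,J(\Psi_1)$ on $\partial\mathcal O\cap\mathcal K_r$. Since $\widehat J(\Phi)=0$, statement 1 follows as in the last step above.

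The cost is convex in each block of factors. Each ALS update, including the first, therefore joins the old point to the new one by a segment in $\mathcal K_r$ on which $\widehat J$ does not exceed its old value. No such segment meets $\partial\mathcal O$. All iterates stay in $\mathcal O$, where $N^2+J\ge(1+\Gamma)N^2$. ∎

**Remark 2.** The barrier lies in $\mathcal K_r$ itself, so it stops every continuous descent path with $r$ terms, whatever the parametrization. The result has three limits:

- The model depends on $r$ and has a very large norm.
- A Gaussian initial guess falls in $\mathcal I$ with positive probability, but we give no quantitative bound on that probability.
- No computational hardness is implied, since the unstructured estimate followed by a projection is consistent [2].

## VI. Examples

### A. Case study 1: Normal factors

The factors of Section V are not normal. For $r\ge2$, this cannot be avoided.

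**Proposition 1.** *If $A$ and $B$ are normal and $\Phi$ is stable, then the cost (2) has no spurious local minimum with $r\ge2$ terms.*

**Proof.** Normality gives $\Sigma^{-1}=I-AA^T\otimes BB^T$. With $P_A=AA^T\otimes I$ and $P_B=BB^T\otimes I$, it follows that $\mathcal R(\Psi-\Phi)=R-P_ARP_B$. Equivalently,

$$2\bigl(\mathbf X\mathbf Y^T-\mathcal R(\Phi)\bigr)=(I+P_A)R(I-P_B)+(I-P_A)R(I+P_B).$$

At a spurious local minimum, multiply by $\mathbf X^T(I+P_A)^{-1}$ on the left and by $(I+P_B)^{-1}\mathbf Y$ on the right. The right-hand side vanishes by Lemma 2. Hence

$$\bigl[\mathbf X^T(I+P_A)^{-1}\mathbf X\bigr]\bigl[\mathbf Y^T(I+P_B)^{-1}\mathbf Y\bigr]$$

has rank at most one. By Lemma 2, both brackets are positive definite of size $r$, so $r=1$. ∎

### B. Case study 2: The normalized iteration

Theorem 1 of [1] concerns a variant of ALS with $r=1$, in which the columns of one factor are rescaled to their true norms after each update. It asserts that the true model is the only fixed point as $N_t\to\infty$. Corollary 1 does not cover this variant, but a small example shows that the assertion needs further hypotheses.

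Let $A=B=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$. For a non-zero diagonal $X$, the minimizer of $Y\mapsto J(X\otimes Y)$ is diagonal, with

$$y_{jj}=\sigma_j\left(\sum_i\frac{\sigma_ix_{ii}}{1-\sigma_i^2\sigma_j^2}\right)\Big/\left(\sum_i\frac{x_{ii}^2}{1-\sigma_i^2\sigma_j^2}\right).$$

Take $\sigma_1=2^{-1/4}$, $\sigma_2=\sigma_3=5^{-1/4}$ and $\tilde A=\operatorname{diag}(\sigma_1,-\sigma_2,-\sigma_3)$. The update maps $\tilde A$ to $t\tilde A$ and $t\tilde A$ to $\tilde A$, where

$$t=\frac{\sqrt{10}-3}{\sqrt{10}+1}\in(0,1).$$

The matrix $\tilde A$ already has the true column norms and a positive first entry. Hence $(t\tilde A,\tilde A)$ is a fixed point of the normalized iteration on $J$, although $t\tilde A\otimes\tilde A\ne\Phi$.

## VII. Conclusions

For stable first-order models with one Kronecker term and identity noise covariance, excluding spurious local minima of the infinite-data cost takes $(\frac12+o(1))N^2$ fitted terms in the worst case. Stability and persistency of excitation therefore do not give this guarantee at any Kronecker rank that saves a fixed fraction of the storage on large grids. Further structure can change the answer substantially, since two terms suffice for normal factors.

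Two questions remain open. The bounds in (1) differ by $O(N^{3/2})$, and we do not know the exact value of $r^\star(N)$. We also do not know whether a number of terms independent of $N$ suffices for all models with $\|A\|_2\|B\|_2<1$.

## Appendix. Proof for Lemma 3

The constants in $O(\cdot)$ depend only on $m$, $\varrho$ and the chosen norm.

### Existence of the second point

Each $a_i$ belongs to $\operatorname{col}\bar Z_{\ell_i}$. The vector $(U^pv)_{p\in\mathcal P}$ is the first block column of $\mathcal H(\bar Z)$ applied to $\bar Z_0^{-1}v$. Hence $a\in\operatorname{col}\mathcal L(\bar Z)$.

Put $\zeta=a^T\mathcal L(\bar Z)^+a$. All blocks of $a$ except $a_{m-1}=e_1$ are $O(\delta)$, and $\bar Z_{m-1}=e_1e_1^T$. Thus $\zeta=1+O(\delta^2)$. Lemma 1, with $L=\zeta\mathcal L(\bar Z)$ and $x=y=L^+a$, shows that $\zeta\bar Z\in\mathcal V_\delta$. Since $d(\zeta\bar Z)\to1$ as $\delta\to0$, statement 1 follows.

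For statement 2, let $Z\in\mathcal V_\delta$ satisfy $\|Z\|\le\varrho$ and $d(Z)\ge1/2$. It suffices to show that $d(Z)=1+O(\delta)$.

### Ranks

The assumption on $d$ gives $\operatorname{rank}Z_l\ge m-l$. In particular, $Z_0$ is invertible, and $Z_0^{-1}=O(1)$ by Cramer's rule. As $Z_0$ is a block of $\mathcal H(Z)$, we also have $\operatorname{rank}\mathcal H(Z)\ge m$.

By (6), $\operatorname{rank}\mathcal L(Z)\ge r+1$. Membership in $\mathcal V_\delta$ gives the reverse inequality. Therefore

$$\operatorname{rank}Z_l=m-l\quad(0\le l\le m),\qquad\operatorname{rank}\mathcal H(Z)=m, \tag{11}$$

and subtracting $aa^T$ lowers the rank of $\mathcal L(Z)$ by exactly one. Lemma 1 provides $x,y$ with

$$\mathcal L(Z)x=a,\qquad\mathcal L(Z)^Ty=a,\qquad y^T\mathcal L(Z)x=1. \tag{12}$$

### Triangular structure

By (11), the Schur complement of $Z_0$ in $\mathcal H(Z)$ vanishes:

$$Z_{p+q}=Z_pZ_0^{-1}Z_q\qquad(p,q\in\mathcal P).$$

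Set $T=Z_1Z_0^{-1}=O(1)$. Every $l\in[2,m]$ is a sum of two non-zero elements of $\mathcal P$, so induction gives

$$Z_l=T^lZ_0\qquad(0\le l\le m).$$

The spaces $\operatorname{col}Z_l=\operatorname{col}T^l$ decrease with $l$. By (12) and $\delta\ne0$, we have $e_{m-l}\in\operatorname{col}Z_l$ for $l<m$. Together with (11), this yields

$$\operatorname{col}Z_l=\operatorname{span}(e_1,\dots,e_{m-l}). \tag{13}$$

The matrix $T$ maps $\operatorname{col}Z_l$ onto $\operatorname{col}Z_{l+1}$, and $Z_m=0$. Hence $T$ is strictly upper triangular.

The first block column of $\mathcal H(Z)$ spans its column space. By (12), there is a vector $z$ with $Z_pz=U^pv$ for all $p\in\mathcal P$. The cases $p=0$ and $p=1$ give $Tv=Uv$. For $j<m$, row $j$ of this identity reads $\sum_{i>j}T_{ji}\delta^i=\delta^{j+1}$. Dividing by $\delta^{j+1}$, we obtain

$$T_{j,j+1}=1+O(\delta). \tag{14}$$

Transposing every $Z_l$ transposes $\mathcal L(Z)$, so the same argument applies to the transposed tuple. Thus (13) also holds for $Z_l^T$. Likewise, $T'=Z_1^TZ_0^{-T}$ is strictly upper triangular and satisfies (14).

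### Scale

Each $Z_l$ vanishes outside its leading block of order $m-l$. The determinant of that block is at least $1/2$ in absolute value, so $Z_l^+=O(1)$. In particular, $Z_{m-1}=\xi e_1e_1^T$ for some $\xi\ne0$. Evaluating the last equation of (12) block by block gives

$$1=\frac1\xi+\delta^2\sum_{l<m-1}e_{m-l}^TZ_l^+e_{m-l}+v^TZ_0^{-1}v=\frac1\xi+O(\delta^2).$$

Hence $d_{m-1}(Z)=|\xi|=1+O(\delta^2)$.

### Determinants

Let $G$ and $G'$ have $j$-th columns $T^{m-j}e_m$ and $T'^{\,m-j}e_m$. Both are upper triangular, and by (14) their diagonal entries are $1+O(\delta)$. They are thus invertible for small $\delta$. They also satisfy $TG=GU$ and $T'G'=G'U$.

Write $Z_0=GWG'^T$. The identity $TZ_0=Z_1=Z_0T'^T$ becomes $UW=WU^T$. In coordinates, $W_{i+1,j}=W_{i,j+1}$, where entries with an index $m+1$ are zero. It follows that $W$ vanishes for $i+j>m+1$ and has a constant value $\omega$ on the antidiagonal $i+j=m+1$.

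Now $Z_l=G\,U^lW\,G'^T$. The matrix $U^lW$ vanishes for $i+j>m+1-l$ and equals $\omega$ for $i+j=m+1-l$. Since $G$ and $G'$ are upper triangular,

$$d_l(Z)=|\omega|^{m-l}\prod_{j=1}^{m-l}|G_{jj}G'_{jj}| .$$

The case $l=m-1$ gives $|\omega|=1+O(\delta)$. Hence $d_l(Z)=1+O(\delta)$ for every $l$, and $d(Z)>1/2$ for small $\delta$. ∎
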